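# The Gaussian Cognitive Interference Channel in Strong Interference: Exact Tightness Conditions and New Capacity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rini, Tuninetti and Devroye proved that the "strong interference" outer bound of the Gaussian cognitive interference channel is achievable in their "primary decodes cognitive" regime. We study the same channel, with cross gains $a\in\mathbb C$ and $b>1$, outside that regime. We obtain:

1. A necessary and sufficient condition for each boundary point of the outer bound to be achievable, and the exact corner point at the largest cognitive rate, for all such gains and all positive powers.
2. For every non-degraded channel ($ab\ne1$), the exact capacity region at all cognitive rates above a threshold. The threshold, which we do not compute, depends only on the gains and on a positive lower bound for the primary power.
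3. The entire capacity region in an explicit "cognitive decodes primary" regime, which contains an open set of channels where the outer bound is loose.

## I. Introduction

In the cognitive interference channel [1], two transmitter–receiver pairs share a medium. The *primary* transmitter knows its own message, and the *cognitive* transmitter knows both messages. The cognitive pair can remove the primary signal by decoding it, or by pre-coding against it as in Costa's dirty paper coding [12]. In strong interference this choice also affects the primary rate.

**Past work.** Capacity is known in weak interference [2], [3] and in very strong interference [4]. For strong interference, Marić, Goldsmith, Kramer and Shamai [5] gave an outer bound. The main theorem of Rini, Tuninetti and Devroye [6] shows that perfect pre-cancellation achieves this bound in the "primary decodes cognitive" regime. They also showed that partial pre-cancellation can enlarge their inner bound.

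The closest later work is by Rini, Kurniawan and Goldsmith [8]. They enlarged the regime by choosing between decoding and pre-coding separately at each boundary point. For $a=0$, capacity is known in certain ranges of $b$ [7], [9]–[11], including ranges where a broadcast-channel bound improves on [5]. For general gains, [7] determines capacity to within one bit/s/Hz.

**Contributions.** For $b>1$, we:

1. Prove that decoding and perfect pre-coding already reach every achievable boundary point of the outer bound. This turns the sufficient conditions of [6], [8] into an exact characterization, and gives the corner point of every channel.
2. Prove, for $ab\neq1$, that the scheme of [6] with a closed-form pre-coding parameter is optimal above a fixed cognitive rate. The threshold is uniform over all cognitive powers and all primary powers bounded away from zero.
3. Find a regime in which the outer bound can fail, yet it is optimal for both receivers to decode both messages.

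The converses use derivatives of mutual information [13]–[15] and channel enhancement in the sense of Weingarten, Steinberg and Shamai [16].

**Organization.** Section II gives the model and the tools, and Section III states the results. Section IV derives a new outer bound and proves the first and third results. Section V proves the second. Section VI lists what remains open.

## II. Channel model and known results

The channel is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with $Z_i\sim\mathcal N_{\mathbb C}(0,1)$ and average power constraints $P_1,P_2>0$. The messages $W_1,W_2$ are independent and uniform. The codewords are $X_1^n(W_1,W_2)$ and $X_2^n(W_2)$, and receiver $i$ decodes $W_i$.

**Throughout, $a\in\mathbb C$ and $b>1$.** Logarithms are natural, a bar denotes conjugation, and
$$\mathcal C(y)=\log(1+y),\quad d=1-ab,\quad \kappa=b^2-1,\quad c_{\max}=\sqrt{P_1/P_2}.$$

The *correlation* of a code is $c=(nP_2)^{-1}\sum_j\mathbb E[X_{1j}\bar X_{2j}]$, so $|c|\le c_{\max}$. The time-averaged second-moment matrix of the inputs is at most $\begin{pmatrix}P_1&cP_2\\ \bar cP_2&P_2\end{pmatrix}$ in the semidefinite order.

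Call $(R_1,R_2,c)$ *achievable* if it is the limit of the rates and correlations of codes with vanishing error probability. By time sharing, these triples form a convex set. Its projection is the capacity region. For a code, put
$$r_1=\tfrac1nI(W_1;Y_1^n),\qquad r_2=\tfrac1nI(X_1^n,X_2^n;Y_2^n|W_1).$$
Fano's inequality gives $R_i\le r_i+o(1)$.

We use the following functions of $c$:
$$Q=P_1-|c|^2P_2,\qquad q=1+Q,$$
$$H_1=q+|a+c|^2P_2=1+P_1+|a|^2P_2+2P_2\Re(\bar ac),$$
$$H_2=1+b^2P_1+P_2+2bP_2\Re c,$$
$$f_1=(a+c)/q,\qquad f_2=d+bf_1,\qquad B=|bf_2-f_1|=|bd+\kappa f_1|.$$
With $X_c=X_1-cX_2$ and Costa's auxiliary $U=X_c+Qf_1X_2$, the outputs are
$$Y_1=U+f_1X_2+Z_1,\qquad Y_2=bU+f_2X_2+Z_2.\tag{1}$$

**Theorem II.1 (Outer bound of [5]).** *Every achievable triple satisfies $R_1\le\mathcal C(Q)$ and $R_1+R_2\le\log H_2$.*

*Proof.* We have $nr_1\le I(X_c^n;Y_1^n|X_2^n)$. Since $b>1$,
$$I(W_2;Y_2^n)+I(W_1;Y_1^n|W_2)\le I(W_1,W_2;Y_2^n).$$
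Apply Fano's inequality and the Gaussian entropy bound. ∎

Let $\mathcal R_{\rm SI}$ be the union of these regions over $c$. Its Pareto boundary consists of the points
$$\mathsf B(c)=\big(\mathcal C(Q),\ \log H_2-\mathcal C(Q)\big),\qquad 0\le c\le c_{\max}.$$
The parameter $\alpha$ of [6] equals $Q/P_1$.

**Theorem II.2 (Inner bounds of [4] and [6]).** *Let $X_2\sim\mathcal N_{\mathbb C}(0,P_2)$ and $X_c\sim\mathcal N_{\mathbb C}(0,Q)$ be independent, and let $X_1=X_c+cX_2$. A triple with nonnegative rates is achievable if*
$$R_1\le\mathcal C(Q),\qquad R_1+R_2\le\log\min\{H_1,H_2\}.\tag{2}$$
*It is also achievable if, for some $V=X_c+\lambda X_2$,*
$$R_1\le I(V;Y_1)-I(V;X_2),\quad R_2\le I(X_2;Y_2,V),\quad R_1+R_2\le\log H_2.\tag{3}$$

Both schemes transmit jointly typical codewords, so their correlation tends to $c$.

**Theorem II.3 (Sufficient conditions of [6], [8]).** *The point $\mathsf B(c)$ is achievable if $H_1\ge H_2$, or if*
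$$P_2|d|^2q\ \ge\ \kappa H_1.\tag{4}$$

The "primary decodes cognitive" regime is the set of channels satisfying (4) at both $c=0$ and $c=c_{\max}$.

We also need auxiliary receivers. Fix a code, and let $T_j\in\mathbb C^2$ be a fixed invertible linear function of $(X_{1j},X_{2j})$. For a $2\times2$ matrix $\Gamma\succeq0$, let $Y_\Gamma=(\Gamma^{1/2}T_j+Z_j)_{j\le n}$, and put
$$J(\Gamma)=\tfrac1nI(T^n;Y_\Gamma),\qquad J_W(\Gamma)=\tfrac1nI(T^n;Y_\Gamma|W_1).$$
Thus $J-J_W=\frac1nI(W_1;Y_\Gamma)$. A receiver $hT+Z$ is equivalent to $\Gamma=h^*h$. Let $M$ and $M_W$ be the time-averaged minimum mean-square error matrices of $T_j$ given $Y_\Gamma$ and given $(Y_\Gamma,W_1)$, respectively.

**Lemma II.4.**

*(a) The gradients of $J$ and $J_W$ are $M$ and $M_W$. The function $J_W$ is concave, and $0\preceq M_W\preceq M$. If the averaged second-moment matrix of $T$ is at most $K\succ0$, then $M\preceq(K^{-1}+\Gamma)^{-1}$.*

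*(b) For $\Delta\succeq0$,*
$$M_W(\Gamma+\Delta)\preceq M_W(\Gamma)-M_W(\Gamma)\Delta M_W(\Gamma)+O(\|\Delta\|^2).$$

*(c) If $\Gamma+\Delta\succeq0$ and $\det\Delta\le0$, then*
$$J_W(\Gamma+\Delta)-J_W(\Gamma)\le\log\big(1+\operatorname{tr}\Delta M_W(\Gamma)\big).$$

*Proof.* Regard $T^n$ as a vector in $\mathbb R^{4n}$, with posterior covariance $\Sigma$ given $(Y_{\Gamma+s\Delta},W_1)$. Let $\Delta_{\mathbb R}$ be the real form of $I_n\otimes\Delta$. The gradient and Hessian formulas of [13]–[15] state that
$$\partial_sJ_W=\tfrac1n\mathbb E\operatorname{tr}(\Delta_{\mathbb R}\Sigma),\qquad \partial_s^2J_W=-\tfrac2n\mathbb E\operatorname{tr}\big[(\Delta_{\mathbb R}\Sigma)^2\big],$$
and likewise for $J$. They extend to singular $\Gamma$ by continuity, since codebooks are finite. Together with the linear estimation bound, they give (a).

For (b), the observation at $\Gamma+\Delta$ is equivalent to $Y_\Gamma$ together with $(\Delta^{1/2}T_j+Z_j')_j$. Use the new observation to estimate the previous error linearly. The remaining error matrix is
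$$M_W-M_W\Delta^{1/2}(I+\Delta^{1/2}M_W\Delta^{1/2})^{-1}\Delta^{1/2}M_W.$$

For (c), the eigenvalues $\ell_k$ of $\Sigma^{1/2}\Delta_{\mathbb R}\Sigma^{1/2}$ include at most $2n$ of each sign. Hence $(\sum\ell_k)^2\le2n\sum\ell_k^2$. Jensen's inequality gives $\partial_s^2J_W\le-(\partial_sJ_W)^2$, so $e^{J_W}$ is concave in $s$. ∎

Part (c) applies the estimation-theoretic proof of Costa's entropy power concavity [17], [14] to an indefinite direction.

## III. New capacity results

### A. Achievable scheme

For $0<R\le\mathcal C(Q)$, define $t\ge0$ and $F$ by
$$t^2=\frac{H_1}{P_2}\Big(1-\frac1q\Big)\Big(e^{-R}-\frac1q\Big),\qquad F(c,R)=H_1+\frac{P_2e^{R}}{\kappa}\Big[(B+\kappa t)^2-|d|^2\Big].\tag{5}$$

**Lemma III.1.** *The cognitive rate $R$ and the sum rate $\log\min\{H_2,F(c,R)\}$ are simultaneously achievable with correlation $c$.*

*Proof.* Choose $|\omega|=1$ with $bf_2-f_1=B\omega$. In (3), take
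$$\lambda=Qf_1-t\omega,\qquad\text{so that } V=U-t\omega X_2.$$
This direction of departure from Costa's coefficient is the one suggested in [6, Sec. V]. Put
$$\sigma^2=Q+|\lambda|^2P_2,\quad v=\sqrt{P_2Q}/\sigma,\quad x=\bar\lambda v/Q,\quad G=X_2/v-xV.$$
Then $(G,V)$ has covariance $\operatorname{diag}(1,\sigma^2)$, and
$$1-Q|x|^2=v^2/P_2=Q/\sigma^2.\tag{6}$$
By (1), $Y_i=\alpha_iG+\beta_iV+Z_i$, where
$$\alpha_1=v(f_1+t\omega),\quad\alpha_2=v(f_2+bt\omega),\quad\beta_1=1+\alpha_1x,\quad\beta_2=b+\alpha_2x.$$
Write $m_i^2=1+|\alpha_i|^2$ and $g_i=|\beta_i|^2/m_i^2$. Then $H_i=m_i^2(1+\sigma^2g_i)$.

Given $Y_1$, the variables $U$ and $X_2$ are independent, with variances $Q/q$ and $P_2q/H_1$. So $\operatorname{Var}(V|Y_1)=Qe^{-R}$ by (5). The first bound in (3) therefore equals $R$, and
$$e^R=(Q/\sigma^2)(1+\sigma^2g_1).\tag{7}$$
The first two bounds in (3) sum to $I(V;Y_1)+I(X_2;Y_2|V)$. This is the logarithm of
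$$m_2^2(1+\sigma^2g_1)=H_1+P_2e^R\big(|f_2+bt\omega|^2-|f_1+t\omega|^2\big)=F.\tag{8}$$
The last step uses $\kappa(|y_2|^2-|y_1|^2)=|by_2-y_1|^2-|y_2-by_1|^2$. ∎

Perfect pre-cancellation is the case $R=\mathcal C(Q)$, where $t=0$. Expanding the squares shows that $F$ then equals
$$F_0=H_1+P_2q\big(|f_2|^2-|f_1|^2\big)=H_2+\frac Qq\big(P_2|d|^2q-\kappa H_1\big).\tag{9}$$

### B. When the outer bound is tight

**Theorem III.2 (Exact tightness condition and corner point).**

1. *For $0\le c<c_{\max}$, the point $\mathsf B(c)$ is achievable if and only if $H_1\ge H_2$ or (4) holds.*
2. *$\mathcal R_{\rm SI}$ is the capacity region if and only if the interval $\{c\in[0,c_{\max}]:H_1<H_2\}$ is empty or (4) holds at both of its endpoints.*
3. *At $R_1=\mathcal C(P_1)$, the largest achievable sum rate is*
$$\log\min\Big\{1+b^2P_1+P_2,\ \ 1+P_1+|a|^2P_2+\frac{P_2\big[|1+dP_1|^2-|a|^2\big]^+}{1+P_1}\Big\}.$$

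Lemma V.1 of [6] shows that one particular Gaussian scheme cannot extend the regime of that paper. The converse here applies to all codes.

### C. Capacity above a fixed cognitive rate

**Theorem III.3 (Capacity outside a strip).** *Let $ab\ne1$ and $P_0>0$. There is a finite $R^*=R^*(a,b,P_0)>0$ with the following property. For all $P_1>0$, $P_2\ge P_0$ and $R^*\le R_1\le\mathcal C(P_1)$, a pair $(R_1,R_2)$ with $R_2\geq 0$ is achievable if and only if*
$$R_1+R_2\le\max_{c:\ \mathcal C(Q)\ge R_1}\ \log\min\{H_2(c),F(c,R_1)\}.\tag{10}$$

To compare with [6], [8], fix the gains and $P_2$, and let $P_1\to\infty$. Then $H_1<H_2$ for all $c$, and $H_1\sim P_1$. Apart from the point $R_1=0$, Theorem II.3 applies only when $R_1\ge\log P_1-O(1)$, and it never applies if $P_2|d|^2<\kappa$. It therefore covers at most an interval of cognitive rates of bounded length. Theorem III.3 covers everything *except* an interval of bounded length.

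### D. The "cognitive decodes primary" regime

For $0\le r\le c_{\max}$, let $c_r$ maximize $\min\{H_1,H_2\}$ over $|c|\le r$.

**Theorem III.4.** *Let $\Re a>0$. Suppose that for every $r\in[0,c_{\max}]$ with $H_1(r)<H_2(r)$, the following hold at $c=c_r$:*
$$|f_2|<|f_1|,\qquad \bigg[\Big(\frac{|1-bw|+|b-w|}{1-|w|^2}\Big)^2-1\bigg]\,rH_1\le|a|\,q,\qquad\text{where } w=\frac{f_2}{f_1}.\tag{11}$$
*Then the capacity region is the union over $c$ of the regions (2).*

**Example.** Take $a=2$, $b=1.2$, $P_1=0.1$ and $P_2=0.01$. Then $c_r=r$, $H_1=1.14+0.04r$ and $H_2=1.154+0.024r$, so $H_1>H_2$ for $r\ge1$.

For $r\le1$ we have $0.43\le w\le0.7$. The bracket in (11) equals $(2.2/(1+w))^2-1<1.37$. The second inequality therefore has left side below $1.62$ and right side above $2$, so the theorem applies.

At $c=0$, both conditions of Theorem II.3 fail. By Theorem III.2, $\mathcal R_{\rm SI}$ is loose. The required inequalities are strict, so both conclusions persist for all nearby gains, including complex $a$, and all nearby powers.

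## IV. Perfect interference "pre-cancellation"

### A. A new outer bound

The next bound limits how much sum rate can be gained by lowering $R_1$ from the interference-free value $\mathcal C(Q)$.

**Theorem IV.1.** *Fix $|c|\le c_{\max}$, and evaluate $Q,q,f_i,B$ at $c$. For $\phi\ge|f_1|$ with $\phi>|f_2|$, put*
$$D_\phi=\phi^2-|f_2|^2,\quad B_\phi=\max\{B,\ \phi-b|f_2|\},\quad \mu=\frac{\phi^2}{D_\phi^2}\Big(B_\phi+\sqrt{B_\phi^2+\kappa D_\phi}\Big)^2.$$
*Every achievable triple $(R_1,R_2,c')$ satisfies*
$$R_1+R_2\le\log\Big(H_1(c')+(\phi^2-|f_1|^2)P_2\,q(c')\Big)+(\mu-1)\delta,\tag{12}$$
*where*
$$\delta=\mathcal C(Q)-R_1+\frac{2P_2}{q}\Re\big(\bar c(c-c')\big).$$

*Proof.* Take codes approaching the triple, and let $T=(U,X_2)$, formed with the fixed $c$. Then
$$Q':=\tfrac1n\mathbb E\|X_c^n\|^2\le Q+2P_2\Re\big(\bar c(c-c')\big)+o(1).$$

*Step 1: the rate deficit controls the error in estimating $U$.* For $0<\gamma\le1$, let
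$$\Gamma(\gamma)=\begin{pmatrix}\gamma&f_1\\ \bar f_1&\phi^2/\gamma\end{pmatrix}.$$
This receiver observes $Y'=\sqrt\gamma\,U+f_1X_2/\sqrt\gamma+Z'$ and $\sqrt{(\phi^2-|f_1|^2)/\gamma}\,X_2+Z''$. Since
$$U-\frac{\sqrt\gamma\,Q}{1+\gamma Q}Y'=\frac{X_c-\sqrt\gamma\,QZ'}{1+\gamma Q},$$
we have $M_{11}\le(Q'+\gamma Q^2)/(1+\gamma Q)^2$.

Let $i(\gamma)=(J-J_W)(\Gamma(\gamma))$, so that $i(1)\ge r_1$. Because $W_1$ is independent of $X_2^n$, we have $0\le i(\gamma)\le\mathcal C(\gamma Q')$, and hence $i(0+)=0$. Also
$$i'(\gamma)=(M-M_W)_{11}-\frac{\phi^2}{\gamma^2}(M-M_W)_{22}\le M_{11}-(M_W)_{11}.$$
Integration gives
$$\int_0^1(M_W)_{11}\,\mathrm d\gamma\le\mathcal C(Q)+\frac{Q'-Q}{q}-r_1\le\delta+o(1).\tag{13}$$

*Step 2: this error controls the primary receiver.* Let $\Gamma_2=(b,f_2)^*(b,f_2)$. Choose $\theta\in(|f_2|^2/\phi^2,1)$, put $p=\theta\phi^2-|f_2|^2$, and define $\mu_\theta$ by
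$$1+(1-\theta)\mu_\theta=b^2+B_\phi^2/p.$$
By Cauchy–Schwarz,
$$\theta\phi^2(b^2+B_\phi^2/p)\ge(b|f_2|+B_\phi)^2\ge\phi^2.$$
Thus $\theta\mu_\theta\ge1$.

For $s\in(0,1]$, set $y=1-\theta+\theta s$ and $\gamma=s/y$. Then
$$k(s):=\partial_s\big[(s+\mu_\theta-1)\gamma\big]=\frac1\theta\Big[1+\frac{(1-\theta)(\theta\mu_\theta-1)}{y^2}\Big]\ge1+(1-\theta)\mu_\theta.$$
It follows that
$$\partial_s(s\Gamma)+(\mu_\theta-1)(\partial_s\gamma)\operatorname{diag}(1,0)-\Gamma_2=\begin{pmatrix}k(s)-b^2&f_1-bf_2\\ \bar f_1-b\bar f_2&p\end{pmatrix}\succeq0.$$
Let $j(s)=J_W(\Gamma_2)-J_W(\Gamma(\gamma))$. This function is bounded for a fixed code. Concavity gives $j\le\operatorname{tr}(\Gamma_2-\Gamma)M_W$, so
$$\partial_s(sj)\le\operatorname{tr}\big[(\Gamma_2-\partial_s(s\Gamma))M_W\big]\le(\mu_\theta-1)(\partial_s\gamma)(M_W)_{11}.$$
By (13), $j(1)\le(\mu_\theta-1)\delta+o(1)$.

*Step 3: conclusion.* We have
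$$r_1+r_2\le i(1)+J_W(\Gamma_2)=J(\Gamma(1))+j(1).$$
The Gaussian entropy bound on $J(\Gamma(1))$ tends to the logarithm in (12). Finally,
$$\mu_\theta=\frac{\phi^2}{D_\phi}\Big(\frac{B_\phi^2}{p}+\frac{B_\phi^2+\kappa D_\phi}{D_\phi-p}\Big),$$
and its infimum over $0<p<D_\phi$ is $\mu$. ∎

### B. Proof of Theorem III.2

In (12), take $c'=c$ and $R_1=\mathcal C(Q)$, so that $\delta=0$. Let $\phi\downarrow\max\{|f_1|,|f_2|\}$. With (9) and Theorem II.1, this gives
$$R_1+R_2\le\log\min\big\{H_2,\ \max\{H_1,F_0\}\big\}.\tag{14}$$
For $Q>0$, equality is achievable by (2) or Lemma III.1.

If $\mathsf B(c)$ is achieved with correlation $c'$, Theorem II.1 forces $|c'|\le c$ and $\Re c'\ge c$. Thus $c'=c$, and part 1 follows from (14) and (9).

On $[0,c_{\max}]$, the function $H_2-H_1$ is affine and $P_2|d|^2q-\kappa H_1$ is concave. Part 2 therefore follows from part 1 and continuity.

The rate $R_1=\mathcal C(P_1)$ forces correlation $0$. Part 3 is (14) at $c=0$. ∎

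### C. Proof of Theorem III.4

Only the converse is needed. Let $(R_1,R_2,c')$ be achievable, and write $R_1=\mathcal C(P_1-r^2P_2)$ with $r\ge0$. Then $|c'|\le r$. If $H_1(r)\ge H_2(r)$, Theorem II.1 places the pair in (2) with $c=r$.

Otherwise, let $H^*=\min\{H_1(c_r),H_2(c_r)\}$. By the minimax theorem, there is $\theta\in[0,1]$ such that $c_r$ maximizes $\theta H_1+(1-\theta)H_2$ on $|c|\le r$, with value $H^*$. Put $p=\theta a+(1-\theta)b$. Since $\Re a>0$, we have $p\neq0$ and $|p|\ge\theta|a|$. Also $c_r=rp/|p|$.

With $\xi=r-\Re(\bar pc')/|p|\ge0$,
$$\theta H_1(c')+(1-\theta)H_2(c')=H^*-2P_2|p|\xi.$$
Apply Theorem IV.1 with $c=c_r$ and $\phi=|f_1|$. Then $\delta=2P_2r\xi/q$, and $\mu-1$ is the bracket in (11). Average (12) and the bound $\log H_2(c')$ with weights $\theta$ and $1-\theta$. Concavity of the logarithm gives
$$R_1+R_2\le\log H^*-2P_2\xi\Big[\frac{|p|}{H^*}-\frac{\theta(\mu-1)r}{q}\Big].$$
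The bracket is nonnegative by (11), because $H^*\le H_1(c_r)$. So the pair lies in (2) with $c=c_r$. ∎

## V. Partial interference "pre-cancellation"

We first prove a converse for codes of a given correlation. We then show that it applies near the maximizer in (10). Convexity extends it to all codes.

### A. Comparing a code with the Gaussian scheme

Fix a code with correlation $c$, and a number $0<R<\mathcal C(Q)$, so that $t>0$. Form $T=(G,V)$ from the code symbols by the linear maps of Section III-A. Its averaged second-moment matrix is at most $K=\operatorname{diag}(1,\sigma^2)$.

Index receivers by matrices $N=\begin{pmatrix}\rho&\chi\\ \bar\chi&g\end{pmatrix}\succeq0$ with $\rho<1$. The corresponding $\Gamma\succeq0$ is defined by
$$T^*\Gamma T=T^*NT+\frac{|\rho G+\chi V|^2}{1-\rho}=\frac{|G+\chi V|^2}{1-\rho}-|G|^2+g|V|^2.\tag{15}$$
Receiver $i$ has the matrix $N_i=(\alpha_i,\beta_i)^*(\alpha_i,\beta_i)/m_i^2$, with entries $\rho_i,\chi_i,g_i$. Substitution gives
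$$m_1^2(\chi_1-x)=v\bar\omega\,t(1+1/Q),\qquad m_2^2(\chi_2-x)=v\bar\omega\big(B+t(b^2+1/Q)\big).$$
Both are positive multiples of $\bar\omega$. Hence there is a real $\nu>-1$ with
$$\chi_2-\chi_1=\nu(\chi_1-x).\tag{16}$$

Define $\Lambda$ by $\Lambda T=\big((G+\chi V)/(1-\rho),\ V\big)$, and put $D=\operatorname{diag}(1/(1-\rho),0)$. Set
$$\Psi=J_W+\log(1-\rho),\qquad\Phi=J+\log\frac{1-\rho}{1+\sigma^2g},$$
$$\mathcal X=\Lambda M_W\Lambda^*-D,\qquad A=-\mathcal X_{11},\qquad\Omega=\mathcal X_{22}.$$
These are all functions of $N$. Monotonicity below refers to the semidefinite order.

**Lemma V.1.**

*(i) $\Psi$ has gradient $\mathcal X$, and $\mathcal X$ is nonincreasing.*

*(ii) $\Phi$ is nonpositive and nonincreasing. Moreover $\partial_\rho\Phi\ge-A$ and $A,\Omega\ge0$.*

*(iii) If $\det(N'-N)\le0$, then*
$$\Psi(N')-\Psi(N)\le\operatorname{tr}\big[\mathcal X(N)(N'-N)\big]+\frac{|\det(N'-N)|}{1-\rho}\,\Omega(N).$$

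Part (i) is a variant of the matrix single-crossing property [18], [15].

*Proof.* Move $N$ in a direction $\Theta$. From (15) and the definitions,
$$\dot\Gamma=\Lambda^*\Theta\Lambda,\qquad\dot\Lambda=D\Theta\Lambda,\qquad\dot D=D\Theta D.$$
The first identity gives the gradient. For $\Theta\succeq0$, Lemma II.4(b) gives $\dot{\mathcal X}\preceq-\mathcal X\Theta\mathcal X\preceq0$. This proves (i).

We have $\Phi=J-\log\det(I+K\Gamma)$. It vanishes at $N=0$, and its gradient is $\Lambda(M-(K^{-1}+\Gamma)^{-1})\Lambda^*\preceq0$. Since $M\succeq M_W$, we get $0\ge\partial_\rho\Phi\ge-A$. Also $\Omega=(M_W)_{22}\ge0$. This proves (ii).

Expanding (15) gives
$$\frac{1-\rho'}{1-\rho}(\Gamma'-\Gamma)=\Lambda^*\Big[N'-N-\frac{\det(N'-N)}{1-\rho}\operatorname{diag}(0,1)\Big]\Lambda.$$
The bracket has determinant $\frac{1-\rho'}{1-\rho}\det(N'-N)\le0$. By Lemma II.4(c), $e^{\Psi(N')-\Psi(N)}$ is at most one plus the right side of (iii). ∎

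### B. A converse for fixed correlation

Suppose that $\Delta:=\rho_2-\rho_1>0$. For $0<s\le\Delta$, put
$$\Theta_s=\begin{pmatrix}s&\chi_2-\chi_1\\ \bar\chi_2-\bar\chi_1&|\chi_2-\chi_1|^2/s\end{pmatrix}\succeq0.$$
Each $N_i$ has rank at most one, so $\det(N_2-N_1)\le0$. Thus $N_1+\operatorname{diag}(\Delta-s,0)+\Theta_s$ is obtained from $N_2$ by increasing only its entry $g$. Since $\Omega\ge0$,
$$\Psi(N_2)\le\Psi\big(N_1+\operatorname{diag}(\Delta-s,0)+\Theta_s\big).\tag{17}$$

**Lemma V.2.** *Suppose that $\nu>0$, that $\Delta>0$, and that one of the following holds:*

*(I) $N_1+\operatorname{diag}(\Delta/2,0)-\Theta_{\Delta/2}/\nu\succeq0$;*

*(II) $\chi_1\ne0$ and $200\,|x/\chi_1|\le1-\nu\rho_1/\Delta$.*

*Then $r_1+r_2+\nu(r_1-R)\le\log F(c,R)$.*

*Proof.* Put $\iota=\Phi-\Psi=\frac1nI(W_1;Y_\Gamma)-\log(1+\sigma^2g)$.

Let $N_3$ be any receiver with $\chi=x$. When $X_2$ is fixed, a unit change in $X_c$ changes $T$ by $(-x,1)$. By (15), this receiver then observes $X_c$ with squared gain $g-|x|^2$. Independence of $W_1$ and $X_2^n$ gives
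$$\tfrac1nI(W_1;Y_\Gamma)\le\mathcal C\big((g-|x|^2)Q\big).$$
By (6), this says $\iota(N_3)\le\log(Q/\sigma^2)$. Equations (7) and (8) now give
$$r_1-R\le\iota(N_1)-\iota(N_3),\qquad r_1+r_2-\log F=\iota(N_1)+\Psi(N_2).$$
It suffices to choose $N_3$ so that
$$\mathcal L:=(1+\nu)\iota(N_1)-\nu\,\iota(N_3)+\Psi(N_2)\le0.$$

**Case (I).** Put $\tilde N=N_1+\operatorname{diag}(\Delta/2,0)$, $\Theta=\Theta_{\Delta/2}$ and $N_3=\tilde N-\Theta/\nu$. By (16), $N_3$ has off-diagonal entry $x$. Lemma V.1 gives $\partial_\rho\iota\ge0$. Together with (17), this yields
$$\mathcal L\le\big[(1+\nu)\Phi(\tilde N)-\nu\Phi(N_3)\big]+\big[\nu\Psi(N_3)+\Psi(\tilde N+\Theta)-(1+\nu)\Psi(\tilde N)\big].$$
The first bracket is nonpositive by Lemma V.1(ii). The second is nonpositive because, by (i), $\Psi$ is concave in the direction $\Theta$.

**Case (II).** Rescale by writing $N=L^*\hat NL$, where $L=\operatorname{diag}(\alpha_1,\beta_1)/m_1$. Replace $\mathcal X$ by $L\mathcal XL^*$, and drop the hats. Now $N_1$ is the all-ones matrix $\mathbf 1$, and parts (i) and (ii) of Lemma V.1 keep their form. We use (iii) only at $N_h=\frac12\mathbf 1$. There, since $\rho_1<1$, its last term is at most $2|\det(N'-N_h)|\,\Omega(N_h)$.

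Subscripts $1$ and $h$ on $\mathcal X,A,\Omega$ denote values at $N_1$ and $N_h$. Using the unscaled quantities, put $z=x/\chi_1$, $\varepsilon=|z|$ and $\tau=\Delta/(\nu\rho_1)$. The hypothesis gives
$$\tau-1\ge1-1/\tau\ge200\varepsilon,\qquad\varepsilon<1/200.\tag{18}$$
In the new coordinates, take
$$N_3=\begin{pmatrix}\varepsilon&z\\ \bar z&\varepsilon\end{pmatrix},\qquad\Theta=\frac{\Theta_\Delta}{\nu}=\begin{pmatrix}\tau&1-z\\1-\bar z&|1-z|^2/\tau\end{pmatrix}.$$

We first bound the $\Psi$ terms. Note that $\det(N_3-N_h)=\Re z-\varepsilon\in[-2\varepsilon,0]$. From (17), (i) and (iii),
$$\begin{aligned}
\Psi(N_2)-\Psi(N_1)&\le\nu\operatorname{tr}\mathcal X_1\Theta,\\
\Psi(N_h)-\Psi(N_1)&\le-\tfrac12\operatorname{tr}\mathcal X_1\mathbf 1,\\
\Psi(N_3)-\Psi(N_h)&\le\operatorname{tr}\mathcal X_h(N_3-N_h)+4\varepsilon\Omega_h.
\end{aligned}\tag{19}$$

For the $\Phi$ terms, introduce
$$N_4=\varepsilon\begin{pmatrix}10&4\\4&4\end{pmatrix},\qquad N_5=N_h+\operatorname{diag}(-\tfrac14,1).$$
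The eigenvalues of $N_4$ are $2\varepsilon$ and $12\varepsilon$. The matrix $N_5-N_4$ has positive diagonal and determinant $\frac18-12\varepsilon+24\varepsilon^2>0$. Hence $N_3\preceq2\varepsilon I\preceq N_4\preceq N_5$. By (ii), and because $A$ is nondecreasing,
$$\Phi(N_1)-\Phi(N_3)\le\Phi(4\varepsilon\mathbf 1)-\Phi(N_4)\le6\varepsilon A(N_5).$$
To bound $A(N_5)$, use $\Omega\ge0$, then (i), then (iii):
$$\Psi(N_h)\le\Psi\big(N_5+\operatorname{diag}(\tfrac14,0)\big)\le\Psi(N_5)-\tfrac14A(N_5)\le\Psi(N_h)+\tfrac14A_h+\tfrac32\Omega_h-\tfrac14A(N_5).$$
So $A(N_5)\le A_h+6\Omega_h$.

Put $\mathcal Z=\mathcal X_h-\mathcal X_1\succeq0$. Combining these bounds with (19) and $\Phi(N_1)\le0$ gives
$$\frac{\mathcal L}{\nu}\le\operatorname{tr}\mathcal X_1(\Theta+N_3-\mathbf 1)+\Big[\operatorname{tr}\mathcal ZN_3-\tfrac12\operatorname{tr}\mathcal Z\mathbf 1+6\varepsilon A_h+40\varepsilon\Omega_h\Big].\tag{20}$$
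The matrix $\Theta+N_3-\mathbf 1$ is diagonal, and $|1-z|^2\le1+3\varepsilon$. The first term is therefore at most
$$-(\tau-1)A_1-(1-1/\tau-4\varepsilon)\Omega_1.$$
For the bracket, use $A_h=A_1-\mathcal Z_{11}\ge0$ and $\Omega_h=\Omega_1+\mathcal Z_{22}$. Since $\mathcal Z\succeq0$,
$$\operatorname{tr}\mathcal ZN_3\le2\varepsilon(\mathcal Z_{11}+\mathcal Z_{22}),\qquad\mathcal Z_{22}\le2\mathcal Z_{11}+2\operatorname{tr}\mathcal Z\mathbf 1.$$
The bracket is then at most
$$86\varepsilon A_1+40\varepsilon\Omega_1-(\tfrac12-84\varepsilon)\operatorname{tr}\mathcal Z\mathbf 1.$$
By (18), the right side of (20) is nonpositive. ∎

### C. Large cognitive rates

Fix $a,b,P_0$ with $d\ne0$, and write $E=e^R$. The next two lemmas concern only the Gaussian formulas. Their constants are uniform over $P_1>0$ and $P_2\ge P_0$.

**Lemma V.3.** *There is $\eta>0$ such that, for all sufficiently large $R$, the hypotheses of Lemma V.2 hold whenever $|f_1|<\eta$, $t>0$ and $F<H_2$.*

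*Proof.* Otherwise there is a sequence of counterexamples with $E\to\infty$ and $f_1\to0$. Along it, $Q\to\infty$ and $\omega\to d/|d|$. Thus
$$\alpha_2=(1+o(1))\,v(|d|+bt)\,\frac d{|d|},\qquad|\alpha_1|=v(t+o(1)).\tag{21}$$
In particular, $m_2>m_1$ and $\Delta>0$ eventually.

By (6) and (7), $Q|x|^2\le1$ and $Qg_1\ge E-1$. Hence
$$m_1|x|\le\frac{|\beta_1|}{\sqrt{E-1}}\le\frac{1+m_1|x|}{\sqrt{E-1}}.$$
So $m_1x\to0$ and $\beta_1\to1$.

By (8), $F<H_2$ means $g_1<g_2$. Therefore
$$m_2/m_1<|\beta_2/\beta_1|\le b+o(m_2/m_1).$$
It follows that $m_2/m_1$ is bounded, $m_2x\to0$, $\beta_2\to b$, and $g_2/g_1$ is bounded.

Next we show $x/v\to0$. On terms with $v^2\ge P_2/2$, this follows from $P_2\ge P_0$. On the other terms, (6) gives $1/Q<2|x|^2$. The identity $\bar x=vf_1(1+1/Q)-\alpha_1/Q$ then gives $|x|\le2v|f_1|+o(|x|)$, as required.

Consequently
$$|x/\chi_2|=\big(|x/\alpha_2|+|x\alpha_2|\big)/|\beta_2|\to0.$$
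Also $|\chi_1|^2=\rho_1g_1<\rho_2g_2=|\chi_2|^2$. If $\nu\le0$, then (16) would put $\chi_2$ on the segment from $x$ to $\chi_1$. Both endpoints eventually have smaller modulus than $\chi_2$, so $\nu>0$.

Pass to a subsequence on which $t\to0$ or $t$ is bounded away from zero.

*Suppose $t\to0$.* By (21), $\rho_1/\rho_2\to0$. Hence $\chi_1/\chi_2\to0$ and $\nu\to\infty$. The diagonal entries of the matrix in (I) are $(\frac12+o(1))\rho_2$ and $g_1-O(g_2/\nu)=(1+o(1))g_1$. Its off-diagonal entry satisfies $|x|^2=o(\rho_2g_1)$. So (I) eventually holds.

*Suppose $t$ is bounded away from zero.* Then $|\alpha_2/\alpha_1|$ is bounded. Thus $\varepsilon=|x/\chi_1|=m_1^2|x|/|\alpha_1\beta_1|$ tends to zero and is $o(m_1^2v/|\alpha_2|)$. From (16) and the identity $\alpha_2\beta_1-\alpha_1\beta_2=v\,d$,
$$\frac{\nu\rho_1}{\Delta}\Big(1-\frac x{\chi_1}\Big)=1-\frac{\rho_2}{\Delta}\,\frac{v\,d}{\alpha_2\beta_1}.$$
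Let $k$ be the real part of the subtracted term on the right. Since $\rho_2/\Delta\ge1/(1-\rho_1)=m_1^2$, equation (21) gives $k\ge(1-o(1))m_1^2v|d|/|\alpha_2|$. Hence $\varepsilon=o(k)$. Taking real parts, we eventually get
$$1-\frac{\nu\rho_1}{\Delta}\ge\frac{k-\varepsilon}{1-\varepsilon}\ge200\varepsilon,$$
which is (II). Both cases contradict the choice of the sequence. ∎

**Lemma V.4.** *For each $\eta>0$ and all sufficiently large $R$, every maximizer in (10) at $R_1=R$ has $|f_1|<\eta$.*

*Proof.* Otherwise there is a sequence of maximizers with $E\to\infty$ and $|f_1|\ge\eta$. Since $q\ge E$, we have $|c|\to\infty$. Put $u=\sqrt{H_1/P_2}/q\ge|f_1|$. Then
$$t^2=u^2Q(q-E)/E\le u^2Q^2/E.$$
By (8) and (9),
$$\frac{F-H_2}{P_2Q}=|d|^2-\kappa Eu^2+\frac{2EBt}{Q}-\frac{q-E}{Q}\big(|f_2|^2-|f_1|^2\big).$$
This is at most $|d|^2-\kappa Eu^2+2\sqrt E\,u(b|d|+\kappa u)+u^2$, which is eventually negative.

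Move $c$ toward the origin along a segment short enough that $F<H_2$ and $|f_1|\ge\eta/2$ throughout. The segment is feasible in (10). Parametrize it by $q$, and let primes denote derivatives in $q$. Since $|c|'=-1/(2P_2|c|)$,
$$|H_1'|\le\frac{|a|}{|c|}=o(1),\qquad|B'|\le\frac\kappa q\Big(|f_1|+\frac1{2P_2|c|}\Big)=O(u/q).$$
Differentiating (5) gives $(t^2)'\ge(1-o(1))u^2$. So $t'\ge(1-o(1))u\sqrt E/(2q)$, and $B'=o(t')$. Almost everywhere on the open segment,
$$F'=H_1'+\frac{2P_2E}{\kappa}(B+\kappa t)(B'+\kappa t')\ge-o(1)+(1-o(1))\kappa P_2Eu^2>0.$$
The function $F$ is continuous on the segment and locally Lipschitz inside it. It therefore increases, which contradicts maximality. ∎

### D. Proof of Theorem III.3

Achievability is Lemma III.1. For the converse, choose $\eta<|d|/(1+b)$ as in Lemma V.3. Choose $R^*$ large enough for Lemmas V.3 and V.4.

Let $c^*$ be a maximizer in (10), so that $|f_1(c^*)|<\eta$. Suppose that some achievable triple with the same $R_1$ violates (10). Time-share it, with a small positive weight, with the triple of Lemma III.1 at $c^*$. The resulting achievable triple $(R_1,R_2,c)$ still violates (10), and has $|f_1(c)|<\eta$. By Theorem II.1,
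$$\log F(c,R_1)<R_1+R_2\le\log H_2(c).\tag{22}$$

Suppose first that $R_1=\mathcal C(Q)$. The choice of $\eta$ gives $|f_2|>|f_1|$, so $F=F_0>H_1$. Then (14) contradicts (22).

Suppose instead that $R_1<\mathcal C(Q)$. Take codes approaching the triple, with correlations $c_n\to c$. For large $n$, Lemma V.3 applies at $(c_n,R_1)$. Lemma V.2 then gives
$$r_1+r_2+\nu_n(r_1-R_1)\le\log F(c_n,R_1).$$
The positive numbers $\nu_n$ are bounded, because $t>0$ at $c$. Fano's inequality now gives $R_1+R_2\le\log F(c,R_1)$, again contradicting (22). ∎

## VI. Conclusion and Future Work

For $b>1$, the set of channels on which the strong interference outer bound is tight is now known exactly, as is the corner point at the largest cognitive rate. For non-degraded channels with $P_2\ge P_0$, formula (10) gives the capacity region outside a strip whose width does not grow with the powers. In the "cognitive decodes primary" regime, the whole region is known.

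The capacity region inside the strip $R_1<R^*$ is not determined here in general, and Theorem III.3 says nothing when $\mathcal C(P_1)<R^*$. Natural next steps are to compute a good value of $R^*$ and to decide whether its dependence on $P_0$ is necessary.

## References

[1] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 2006.

[2] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2007.

[3] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[4] I. Marić, R. Yates and G. Kramer, "Capacity of interference channels with partial transmitter cooperation," *IEEE Trans. Inf. Theory*, 2007.

[5] I. Marić, A. Goldsmith, G. Kramer and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," *Eur. Trans. Telecommun.*, 2008.

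[6] S. Rini, D. Tuninetti and N. Devroye, "New results on the capacity of the Gaussian cognitive interference channel," arXiv:1007.1243.

[7] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," *IEEE Trans. Inf. Theory*, 2012.

[8] S. Rini, E. Kurniawan and A. Goldsmith, "Primary rate-splitting achieves capacity for the Gaussian cognitive interference channel," arXiv:1204.2083.

[9] J. Jiang, I. Marić, A. Goldsmith, S. Shamai and S. Cui, "On the capacity of a class of cognitive Z-interference channels," arXiv:1007.1811.

[10] M. Vaezi and M. Vu, "Superposition coding-based bounds and capacity for the cognitive Z-interference channels," arXiv:1101.1920.

[11] S. Rini, D. Tuninetti and N. Devroye, "A new capacity result for the Z-Gaussian cognitive interference channel," arXiv:1102.3226.

[12] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

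[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[14] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[15] G. Reeves, H. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[16] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[17] M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[18] R. Bustin, M. Payaró, D. Palomar and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2013.
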